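# Greedy Hilbert Coresets in the Large-Data Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilbert coresets summarize a dataset by greedily approximating its log-likelihood in a norm weighted by a rough posterior. Their error decays geometrically in the number of iterations $M$, but at a rate that depends on the data. This work determines how $M$ must grow with the dataset size $N$. With the recommended weighting, the posterior or its Laplace approximation, the Frank–Wolfe construction needs linearly many iterations. For linear, logistic and Poisson regression in any fixed dimension at least two, the total variation distance between the coreset and true posteriors tends to 1 if $M/N\to0$ and to 0 if $M/N\to\infty$. Below the threshold, the coreset either collapses onto two data points or overstates the precision by an unbounded factor. Greedy iterative geodesic ascent suffers the same collapse in logistic regression. For a Gaussian mean we obtain the exact limiting error when $M$ is proportional to $N$. Finally, we show that the posterior is not the ideal weighting: a wider one lowers the threshold to $N^{1/2+\varepsilon}$, and a deterministic projection makes it polylogarithmic.

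## 1. Introduction

The cost of each step of a standard posterior sampler grows with the size $N$ of the dataset. A *Bayesian coreset* (Huggins et al., 2016) removes this dependence by replacing the data with a small weighted subset. The approach is useful only if that subset can be found cheaply and still represents posterior uncertainty.

Campbell and Broderick (2019) proposed *Hilbert coresets* for this purpose. They place the log-likelihood terms in a Hilbert space defined by a weighting distribution $\hat\pi$, and approximate their sum with $M$ iterations of the Frank–Wolfe algorithm. They regard the posterior as the ideal weighting, and use the Laplace approximation in their regression experiments. The error decays geometrically in $M$, both for this method and for its successor, greedy iterative geodesic ascent (GIGA; Campbell and Broderick, 2018). Huggins et al. (2018) converted these results into geometric Wasserstein bounds. In all of them the rate depends on the dataset.

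Known lower bounds do not determine how that rate behaves as data accumulate. Campbell (2024) proved that importance sampling needs $M\propto N$ draws, but the argument rests on sampling noise that greedy selection is designed to remove. Campbell and Broderick (2018) observed that Frank–Wolfe can understate uncertainty and proved a lower bound for $N$ orthogonal vectors. In that example the dimension grows with $N$ and no small coreset is accurate. In regular models of fixed dimension, accurate coresets of logarithmic size exist (Naik et al., 2022), so it is natural to expect a geometrically convergent method to find one.

In this work, we ask how many iterations the greedy constructions need in such models, and how the answer depends on $\hat\pi$. We begin by showing that a concentrated weighting makes the constraint polytope nearly flat, and that line search stalls in a flat polytope. From this we derive a sharp threshold at $M\asymp N$ for Frank–Wolfe in generalized linear models, and for GIGA in logistic regression with bounded covariates. Each iteration scans the data, so construction takes quadratic time. Below the threshold the coreset posterior is asymptotically singular to the posterior, although the Laplace approximation supplied as input is asymptotically exact. We then show that the number of iterations is governed by the width of $\hat\pi$, which leads to two remedies that leave the algorithm unchanged. We close with an exact limit for the Gaussian example of Campbell and Broderick (2019). Proofs appear in Appendices A and B.

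## 2. Background

Let $\mathcal L_n(\theta)$, $\theta\in\mathbb R^D$, be the log-likelihood of observation $n$. For weights $w\ge0$, write $\mathcal L(w)=\sum_nw_n\mathcal L_n$ and $\pi_w\propto e^{\mathcal L(w)}\pi_0$. The all-ones vector $\mathbf 1$ gives the full log-likelihood $\mathcal L$ and posterior $\pi$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\lambda_1\ge\dots\ge\lambda_D$ for eigenvalues.

The two standard Hilbert norms are the weighted Fisher information norm and the weighted $L^2$ norm,
$$\|f\|^2=\mathbb E_{\hat\pi}|\nabla f|^2\qquad\text{and}\qquad\|f\|^2=\operatorname{Var}_{\hat\pi}f .$$
The second is centered, following the correction of Campbell and Beronov (2019). Functions at distance zero are identified. A *random projection* replaces $\hat\pi$ by $J$ independent draws; for the Fisher norm it also keeps one random gradient coordinate per draw.

Define
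$$\sigma_n=\|\mathcal L_n\|,\qquad\sigma=\sum_n\sigma_n,\qquad u_n=\mathcal L_n/\sigma_n,\qquad\ell=\mathcal L/\sigma .$$
The *polytope* is the convex hull of the unit vectors $u_n$, and it contains $\ell$. A point $x=\sum_np_nu_n$ of the polytope corresponds to the weights $w_n=\sigma p_n/\sigma_n$.

Both constructions start at $x_0=u_{n_0}$, where $n_0$ maximizes $\langle\ell,u_n\rangle$, and iterate
$$x_{t+1}=(1-\gamma_t)x_t+\gamma_tu_{n_{t+1}},\qquad\gamma_t\in[0,1].$$
Write $e_t=\ell-x_t$ and $\epsilon_t=\|e_t\|$. **Frank–Wolfe** chooses $n_{t+1}$ to maximize $\langle e_t,u_n\rangle$ and $\gamma_t$ to minimize $\epsilon_{t+1}$, and returns the weights of $x_{M-1}$. **GIGA**, in this notation, chooses $n_{t+1}$ and $\gamma_t$ jointly to minimize the angle between $x_{t+1}$ and $\ell$, and rescales the final weights optimally.

Let $G_t=\max_n\langle e_t,u_n-x_t\rangle$, so that $G_t\ge\epsilon_t^2$. Comparing the Frank–Wolfe line search with the step $G_t/4$ gives the standard bounds
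$$\epsilon_{t+1}^2\le\epsilon_t^2-G_t^2/4,\qquad\epsilon_{M-1}\le2/\sqrt M. \tag{2.1}$$

## 3. Coresets in a flat polytope

On a region of radius $h$, the gradient of a log-likelihood is a constant plus a term of order $h$. The constant locates the posterior, while the small term determines its covariance. The covariance is therefore encoded in directions where the polytope is very thin.

For an example, set $k=\sqrt{1-h^2}$ and take the four vectors
$$(\pm k,0,h,0),\qquad(0,\pm k,0,h),\qquad\text{with}\quad\ell=(0,0,h/2,h/2).$$
These model logistic regression with two orthogonal covariate values and balanced labels. Frank–Wolfe selects one vector and then its near opposite, reaching $(0,0,h,0)$, say. The error is now of order $h$, but half of the weight is misplaced. Every available direction is almost orthogonal to the residual, and the next step moves a weight of only about $h^2$. The following definition isolates this geometry.

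**Definition 3.1.** Let $K\ge1$ and $0<h\le1/(2K)$. The polytope is *$(K,h)$-flat with heights $\beta_n\ge0$* if there is a closed subspace $V$ such that
$$\|\ell\|\le Kh,\qquad\operatorname{dist}(u_n,V)\le K\beta_n\ \ \forall n,\qquad\max_n\langle v,u_n\rangle\ge\|v\|/K\ \ \forall v\in V.$$
The *height* of $\sum_np_nu_n$ is $\sum_np_n\beta_n$, and $b_t$ denotes the height of $x_t$.

**Theorem 3.2.** *There are $c,C>0$ depending only on $K$ such that Frank–Wolfe in a $(K,h)$-flat polytope satisfies, for $0\le s<T$,*
$$\sum_{t=s}^{T-1}\gamma_t\le C\Big(\epsilon_s+\big(h+\max_{s\le t<T}b_t\big)\sqrt T\Big), \tag{3.1}$$
$$b_T+h\ge c\min\{b_0,\,T^{-1/2}\}. \tag{3.2}$$

The two bounds describe two ways to stall. If all heights are $O(h)$, then (3.1) freezes the weights from the time the error is small until time $h^{-2}$. If the first vertex has height much greater than $h$, then (3.2) shows that the excess persists until time $h^{-2}$. The latter is a finite-horizon form of the classical zigzagging of Frank–Wolfe near a face (Canon and Cullum, 1968).

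## 4. Hilbert coresets in generalized linear models

### 4.1. Models and norms

All limits are taken as $N\to\infty$ with the model fixed.

**Assumption 4.1.** The dimension is $D\ge2$, the prior is $\mathcal N(0,I)$, and the data $(y_n,z_n)$ are i.i.d. with $z_n\in\mathbb R^D\setminus\{0\}$. The log-likelihoods are $\mathcal L_n(\theta)=-\phi(y_n,z_n^T\theta)$, where the derivatives of $\phi$ in its second argument satisfy $\phi''>0$ and $|\phi'''|\le\kappa\phi''$ for a constant $\kappa$. For some $\theta_0$, the quantities $g_n=\nabla\mathcal L_n(\theta_0)$ and $H_n=-\nabla^2\mathcal L_n(\theta_0)$ satisfy
$$\mathbb E[g_n\mid z_n]=0,\qquad\mathbb E[g_ng_n^T]\succ0,\qquad\mathbb E\big[|z_n|^2+|g_n|^2+|H_n|^2\big]<\infty .$$

The derivative condition is the generalized self-concordance of Bach (2010). It holds for linear, logistic and log-link Poisson regression. It also holds for the Poisson mean $m(t)=\log(1+e^t)$ used by Campbell and Broderick (2019). There $\phi''=m''+y\,m''(e^t-m)/m^2$, and each of $m''$, $e^t-m$ and $m$ has a bounded logarithmic derivative.

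Write $g(w)=\sum_nw_ng_n$, $H(w)=\sum_nw_nH_n$ and $\bar H=\mathbb EH_1\succ0$. Fix a deterministic sequence $B\ge1$ with $\max_n|z_n|=O_p(B)$ and $B=o(\sqrt N)$. One may take $B=1$ for bounded covariates and $B=\sqrt{\log N}$ for Gaussian ones. For a vector $a$ and a symmetric matrix $A$, let
$$q_{a,A}(\theta)=a^T(\theta-\theta_0)-\tfrac12(\theta-\theta_0)^TA(\theta-\theta_0).$$

**Definition 4.2.** Let $h$ be a deterministic sequence with $h\ge N^{-1/2}$ and $hB\to0$. A possibly random Hilbert norm has *width $h$* if there is $K=O_p(1)$ such that, for all $a$, $A$ and continuously differentiable $f$,
$$\|q_{a,A}\|\ge\frac{|a|+h|A|}{K},\qquad\|f\|\le K\sup_\theta|\nabla f(\theta)|\,e^{-|\theta-\theta_0|/h}.$$

Let $\hat\theta$ be the posterior mode and $\hat H=-\nabla^2\log\pi(\hat\theta)$. Define the tempered Laplace approximation
$$\hat\pi_h=\mathcal N\big(\hat\theta,\;Nh^2\hat H^{-1}\big),$$
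which is the usual one when $h=N^{-1/2}$. From now on we divide the $L^2$ norm by $h$. This affects neither algorithm.

**Lemma 4.3.** *Let $h$ be as in Definition 4.2, and let $\hat\pi$ be either $\hat\pi_h$ or the posterior given a uniformly random subset of $h^{-2}$ observations. Then both standard norms have width $h$. So do their random projections if $J\to\infty$, and so does the Fisher norm weighted by the empirical distribution of $D+1$ independent draws from $\hat\pi$.*

We call a norm *calibrated* if it is one of the two standard norms, without projection, and either $\hat\pi=\hat\pi_h$, or $\hat\pi=\pi$ and $h=N^{-1/2}$.

### 4.2. Coreset construction via Frank–Wolfe

The way Frank–Wolfe stalls depends on whether an observation can have much more curvature than slope. Define
$$R=\operatorname{ess\,sup}\frac{\operatorname{tr}H_1}{|g_1|}\in(0,\infty],\qquad R_N=\max_{n\le N}\frac{\operatorname{tr}H_n}{|g_n|}.$$
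In logistic regression, $R<\infty$ exactly when the covariates are bounded. In Gaussian linear regression, $R=\infty$ because residuals can be arbitrarily small.

**Theorem 4.4.** *Under Assumption 4.1, run Frank–Wolfe for $2\le M=o(h^{-2})$ iterations in a norm of width $h$. Let $w$ be the output and $p_n=w_n\sigma_n/\sigma$.*

*(a) If $R<\infty$, then $p_{n_0}$ and $p_{n_1}$ both tend to $1/2$ in probability, and $\lambda_2(H(w))=o_p(N)$.*

*(b) If $R=\infty$ and the norm is calibrated, then*
$$\frac{\operatorname{tr}H(w)}{N}=\Omega_p\Big(\min\big\{R_N,\,(Mh^2)^{-1/2}\big\}\Big)\overset{p}{\longrightarrow}\infty .$$

*In both cases $\mathrm{TV}(\pi_w,\pi)\to1$ in probability.*

In case (a) the coreset has the curvature of a single covariate direction, and retains a vanishing fraction of the information in the other $D-1$. In case (b) it claims unboundedly more information than the data contain. The two cases cover every model in Assumption 4.1, and together with (2.1) they locate the threshold.

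**Corollary 4.5.** *Under Assumption 4.1, weight either standard norm by the posterior or its Laplace approximation. The output of Frank–Wolfe after $M\ge2$ iterations satisfies*
$$\mathrm{TV}(\pi_w,\pi)\overset{p}{\longrightarrow}\begin{cases}1&\text{if }M/N\to0,\\0&\text{if }M/N\to\infty.\end{cases}$$

This is consistent with the reported gains over random subsampling. In case (a) with $h=N^{-1/2}$, the proof shows that $\|\mathcal L(w)-\mathcal L\|$ falls from order $N$ to order $\sqrt N$ in $O_p(\log N)$ iterations. But $\|\mathcal L\|$ is itself of order $\sqrt N$, so the fast phase ends before the covariance has been fitted.

### 4.3. Coreset construction via geodesic ascent

GIGA corrects the overall scale of the weights. In logistic regression it collapses nonetheless, and no choice of scale repairs the result.

**Theorem 4.6.** *Consider well-specified logistic regression with an intercept, satisfying Assumption 4.1. Run GIGA for $2\le M=o((hB)^{-2})$ iterations in a calibrated norm of width $h$. Then, in probability, the first two selected points each carry a fraction tending to $1/2$ of $\sum_nw_n\sigma_n$, and*
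$$\frac{\lambda_2(H(w))}{\lambda_1(H(w))}\to0,\qquad\mathrm{TV}(\pi_{\alpha w},\pi)\to1$$
*for every choice of $\alpha>0$, which may depend on the data.*

With posterior weighting, GIGA therefore fails for $M=o(N)$ when the covariates are bounded, and for $M=o(N/\log N)$ when they are Gaussian. Campbell and Broderick (2018, proof of Theorem 3.1) give a bound implying $\|\mathcal L(w)-\mathcal L\|\le\sigma/\sqrt{M-1}$. Hence $M/N\to\infty$ suffices, by the argument for Corollary 4.5.

## 5. Weighting and projection

The lower bounds scale with $h^{-2}$, which suggests deliberately widening $\hat\pi$. Doing so introduces a bias of order $Nh^2$ in the fitted gradient, and the posterior tolerates gradient errors of size $o(\sqrt N)$.

**Theorem 5.1.** *Under Assumption 4.1, run Frank–Wolfe in a weighted Fisher norm of width $h$, where $h^2B=o(N^{-1/2})$. If $Mh^2/\log N\to\infty$, then $\mathrm{TV}(\pi_w,\pi)\to0$ in probability.*

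Suppose $B$ is polylogarithmic and $h^{-2}=N^\alpha$ with $1/2<\alpha\le1$. For the weighting $\hat\pi_h$, Theorems 4.4 and 5.1 place the threshold at $M=N^\alpha$, up to a logarithmic factor. By Lemma 4.3, the upper bound also applies to the posterior given a subsample of size $N^\alpha$. This cheap weighting needs polynomially fewer iterations than the exact posterior when $\alpha<1$.

The bias disappears if the projection has exactly as many features as a quadratic has nonconstant coefficients, and includes the gradient at the mode. With $1_j$ the $j$th coordinate vector, define
$$\|f\|^2=\sum_{i}\big(\partial_if(\hat\theta)\big)^2+\sum_{i\le j}\big(\partial_if(\hat\theta+h1_j)\big)^2. \tag{5.1}$$
Up to scale, this is the Fisher projection with $J=D(D+3)/2$ deterministically chosen features. Note that $|a|_*:=\|q_{a,0}\|$ is a fixed Euclidean norm.

**Theorem 5.2.** *Under Assumption 4.1, suppose the entries of $g_1$, the upper triangular entries of $H_1$, and $|g_1|_*$ are linearly independent random variables. Run Frank–Wolfe in the norm (5.1), where $h\ge N^{-1/2}$ and $hB\to0$. If $Mh^2/\log N\to\infty$, then $\mathrm{TV}(\pi_w,\pi)\to0$ in probability.*

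The independence condition holds for logistic regression with an intercept whenever the other covariates have a density (see Appendix A). If they are also bounded, $h$ may vanish arbitrarily slowly, and any $M$ with $M/\log N\to\infty$ suffices.

## 6. Synthetic example

The transition in Corollary 4.5 has an exact counterpart in the example of Campbell and Broderick (2019, Section 6). Let $y_n$ be i.i.d. $\mathcal N(\mu,I)$ in $\mathbb R^D$, $D\ge1$, with prior $\mathcal N(\mu_0,I)$ on the mean. Use the Fisher norm weighted by the exact posterior, and let $m_D=\mathbb E|y_1-\mu|$.

**Theorem 6.1.** *If $M/N\to\tau\in(0,\infty)$, the Frank–Wolfe weights satisfy*
$$\frac1N\sum_nw_n\overset{p}{\longrightarrow}\rho,\qquad\mathrm{KL}(\pi\,\|\,\pi_w)\overset{p}{\longrightarrow}\frac D2(\rho-1-\log\rho),$$
*where $\rho>1$ is the unique solution of*
$$\log\frac{\rho}{\rho-1}-\frac1\rho=\frac{2D}{m_D^2}\,\tau .$$

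The coreset posterior variance is asymptotically $1/\rho$ times the true variance. For $D=2$ the right side is $8\tau/\pi$. Recovering 50%, 90% and 99% of the variance therefore takes about $0.08N$, $0.55N$ and $1.42N$ iterations. By Carathéodory's theorem, the polytope contains an exact coreset of at most four points.

## 7. Conclusion

This paper showed that the width of the weighting distribution controls the number of iterations needed by greedy Hilbert coreset construction. Posterior weighting forces linearly many iterations in standard regression models, and wider weightings or designed projections avoid this.

The results are asymptotic with the dimension fixed. They bound iterations, which can exceed the number of distinct points selected. Open questions include the threshold for tempering with $\alpha\le1/2$, case (b) of Theorem 4.4 under random projection, the uncentered $L^2$ norm, and the behavior of GIGA outside logistic regression.

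## Appendix A. Technical results and proofs

We first prove the deterministic Theorem 3.2. Lemmas A.2 and A.3 relate total variation to $g(w)$ and $H(w)$. Lemmas A.4–A.6 describe the polytope and give the lower bounds, and Lemma A.7 gives the upper bounds. Throughout, $P$ is the orthogonal projection onto $V$ and $P^\perp=I-P$.

**Lemma A.1.** *Let $\epsilon_t\ge0$ be nonincreasing. For $s\le t<T$, suppose that $\gamma_t^2\le A^2(\epsilon_t^2-\epsilon_{t+1}^2)$, and that $\epsilon_{t+1}\le(1-c)\epsilon_t$ whenever $\epsilon_t\ge E$. Then $\sum_{t=s}^{T-1}\gamma_t\le A(\epsilon_s/c+E\sqrt T)$.*

*Proof.* While $\epsilon_t\ge E$ we have $\gamma_t\le A\epsilon_t$, and these terms sum to at most $A\epsilon_s/c$. The squares of the remaining terms sum to at most $A^2E^2$. Apply Cauchy–Schwarz. ∎

**Proof of Theorem 3.2.** Let $u=u_{n_{t+1}}$. Since $\ell$ lies in the polytope, $\langle e_t,u-\ell\rangle\ge0$. Writing $u-x_t=(u-\ell)+e_t$ gives
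$$\|u-x_t\|^2\ge\langle u-x_t,u-\ell\rangle\ge\|u-\ell\|^2\ge1/4 .$$
Exact line search therefore satisfies
$$1-\gamma_t=\frac{\langle u-x_t,u-\ell\rangle}{\|u-x_t\|^2}\ge\frac1{16},\qquad\epsilon_t^2-\epsilon_{t+1}^2=\gamma_t^2\|u-x_t\|^2\ge\frac{\gamma_t^2}4 .$$

Next we apply the interior argument of Guélat and Marcotte (1986) within $V$. For any vector $e$,
$$\max_n\langle e,u_n\rangle\ge\|Pe\|/K-\|P^\perp e\|\ge\|e\|/K-2\operatorname{dist}(e,V). \tag{A.1}$$
We have $\operatorname{dist}(e_t,V)\le K(h+b_t)$. Suppose $\epsilon_t\ge4K^2(h+b_t)$. Then $-\langle e_t,x_t\rangle=\epsilon_t^2-\langle e_t,\ell\rangle\ge0$, so (A.1) gives $G_t\ge\epsilon_t/(2K)$. By (2.1), the error contracts by a factor depending only on $K$. Lemma A.1 now gives (3.1).

For (3.2), let $\bar b=\min\{b_0,T^{-1/2}\}$. We may assume $\bar b>h$ and $\bar b>b_T$. Let $s<T$ be the last time with $b_s\ge\bar b$. Applying (3.1) from time $s+1$ shows that $\sum_{t=s}^{T-1}\gamma_t$ is at most a constant $C'$. Heights are nonnegative and $1-\gamma_t\ge e^{-16\gamma_t}$, so
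$$b_T\ge b_s\prod_{t=s}^{T-1}(1-\gamma_t)\ge e^{-16C'}\bar b .\qquad∎$$

**Conventions.** In the remaining proofs we fix $\delta>0$ and restrict to events of probability at least $1-\delta-o(1)$. On these events the $O_p(1)$ quantities in use are bounded by constants, and the $o_p(1)$ quantities by deterministic null sequences. Constants $c,C>0$ may depend on $\delta$, the model and the family of norms, and may change between lines. All estimates hold for large $N$, uniformly in $n$ and $t$. We write $\zeta=hB$, so $h\le\zeta\to0$.

Since $\log\phi''$ is $\kappa$-Lipschitz, with $d=|\theta-\theta_0|$ we have
$$e^{-\kappa|z_n|d}H_n\preceq-\nabla^2\mathcal L_n(\theta)\preceq e^{\kappa|z_n|d}H_n, \tag{A.2}$$
$$|\nabla\mathcal L_n(\theta)-\nabla q_{g_n,H_n}(\theta)|\le\tfrac\kappa2|z_n|(\operatorname{tr}H_n)\,d^2e^{\kappa|z_n|d}. \tag{A.3}$$
Also $|g(\mathbf 1)|\le C\sqrt N$ and $H(\mathbf 1)/N\to\bar H$. Let $\psi_w$ be the density of $\xi=\sqrt N(\theta-\theta_0)$ under $\pi_w$, and let $\varphi$ be the density of $\mathcal N(\bar H^{-1}g(\mathbf 1)/\sqrt N,\bar H^{-1})$. The next lemma is the usual concavity proof of the Bernstein–von Mises theorem.

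**Lemma A.2.** *If $g(w)-g(\mathbf 1)=o(\sqrt N)$ and $H(w)-H(\mathbf 1)=o(N)$, then $\int e^{2|\xi|}|\psi_w-\varphi|\to0$ and $\mathrm{TV}(\pi_w,\pi)\to0$. Moreover, $|\hat\theta-\theta_0|\le C/\sqrt N$ and $\hat H/N\to\bar H$.*

*Proof.* The function $F=\log\psi_w-\log\psi_w(0)$ is concave. By (A.2) and $B=o(\sqrt N)$,
$$F(\xi)=\xi^Tg(\mathbf 1)/\sqrt N-\tfrac12\xi^T\bar H\xi+o(1)$$
uniformly on bounded sets. Thus $F(\xi)\le-3|\xi|$ on a sphere of large fixed radius, and by concavity also outside it. Dominated convergence gives the first claim. Applying it to both $w$ and $\mathbf 1$ gives the second. The mode lies inside the sphere, and (A.2) then gives the limit of $\hat H/N$. ∎

**Lemma A.3.** *If $w\ge0$ and $\max\{\lambda_1(H(w))/N,\;N/\lambda_D(H(w))\}\to\infty$, then $\mathrm{TV}(\pi_w,\pi)\to1$.*

*Proof.* Passing to subsequences, take a unit eigenvector $v$ of $H(w)$ with eigenvalue $Na$, where $a\to0$ or $a\to\infty$. By (A.2), on any fixed bounded set,
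$$a/2\le-\partial_v^2\log\psi_w\le2a+1/N,\qquad-\partial_v^2\log\psi_{\mathbf 1}\le C .$$
By Lemma A.2, it suffices to show $\int_U\min(\psi_w,\psi_{\mathbf 1})\to0$ for each fixed ball $U$. Let $r$ be its radius.

Suppose $a\to0$, and fix an integer $k$. For $\xi\in U$ and $0\le t\le3kr$, the arithmetic–geometric mean inequality gives
$$\psi_w(\xi+tv)+\psi_w(\xi-tv)\ge2e^{-(2a+1/N)t^2/2}\psi_w(\xi)\ge\psi_w(\xi).$$
The balls $U\pm3jrv$, $1\le j\le k$, are disjoint. Hence $\int_U\psi_w\le1/k$, and $k$ was arbitrary.

Suppose $a\to\infty$, and fix $A>0$. On $U$, the function $\log(\psi_w/\psi_{\mathbf 1})$ has second derivative at most $-a/4$ along $v$. The set $E\subseteq U$ where it lies in $[-A,A]$ therefore meets each line parallel to $v$ in at most two intervals, each of length $O(\sqrt{A/a})$. So $E$ has vanishing volume and $\int_E\psi_{\mathbf 1}\to0$. On $U\setminus E$ the minimum of the two densities is at most $e^{-A}(\psi_w+\psi_{\mathbf 1})$, and $A$ was arbitrary. ∎

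**Proof of Lemma 4.3.** Let $Z=(\theta-\theta_0)/h$ with $\theta\sim\hat\pi$. Apply Lemma A.2 to the full data or to the subsample. It shows that $\mathbb Ee^{2|Z|}\le C$, and that $Z$ is asymptotically Gaussian, in total variation and in all moments, with bounded mean and covariance $\bar H^{-1}$.

If $|\nabla f|\le e^{|Z|}$ everywhere, then $|f(\theta)-f(\theta_0)|\le he^{|Z|}$. This gives the upper bound in Definition 4.2 for both norms. The two values of $\|q_{a,A}\|^2$ are
$$\mathbb E|a-hAZ|^2\qquad\text{and}\qquad\operatorname{Var}\big(a^TZ-\tfrac12Z^T(hA)Z\big).$$
For a nondegenerate Gaussian these are positive definite quadratic forms in $(a,hA)$. Convergence of moments gives the lower bound.

For random projections, the empirical mean of $e^{2|Z|}$ is $O_p(1)$ by Markov's inequality, and the coefficients of the quadratic forms concentrate by Chebyshev's. Finally, $D+1$ Gaussian draws are almost surely affinely independent, so the least eigenvalue of their Fisher form is bounded below in probability. ∎

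From now on the norm has width $h$, $V=\{q_{a,0}:a\in\mathbb R^D\}$, and
$$\beta_n=h\operatorname{tr}H_n/\sigma_n,\qquad\bar\beta=\max_n\beta_n .$$

**Lemma A.4.** *For every $w\ge0$,*
$$\|\mathcal L(w)-q_{g(w),H(w)}\|\le C\zeta h\operatorname{tr}H(w),\qquad\|\mathcal L(w)\|\asymp|g(w)|+h\operatorname{tr}H(w). \tag{A.4}$$
*Consequently $\sigma\asymp N$, $\|\mathcal L\|\asymp Nh$, and $\beta_n\asymp\min\{1,h\operatorname{tr}H_n/|g_n|\}$. The polytope is $(C,h)$-flat with heights $\beta_n$. If $\|\mathcal L(w)-\mathcal L\|\le\sigma h$, then $\operatorname{tr}H(w)\le CN$ and*
$$|g(w)-g(\mathbf 1)|+h|H(w)-H(\mathbf 1)|\le C\big(\|\mathcal L(w)-\mathcal L\|+N\zeta h\big). \tag{A.5}$$

*Proof.* The first bound in (A.4) follows from (A.3) and Definition 4.2. The second follows because $\|q_{a,A}\|\asymp|a|+h|A|$, $H(w)\succeq0$ and $\zeta\to0$. Taking $w$ to be a coordinate vector or $\mathbf 1$ gives the three consequences.

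We thus have $\|\ell\|\le Ch$ and $\|u_n-q_{g_n,0}/\sigma_n\|\le C\beta_n$. Let $W$ be the Gram matrix of the coordinate functions, whose eigenvalues are of order one. For $v=q_{a,0}$,
$$\sigma\max_n\langle v,u_n\rangle_+\ge\sum_n\langle v,\mathcal L_n\rangle_+\ge\sum_n(a^TWg_n)_+-CNh\|v\|\ge cN\|v\| .$$
The last step uses the uniform law of large numbers on the sphere and $\inf_{|a|=1}\mathbb E(a^Tg_1)_+>0$, which holds because $g_1$ is centered with nonsingular covariance. This proves flatness.

Finally, if $\|\mathcal L(w)-\mathcal L\|\le\sigma h$, then $\|\mathcal L(w)\|\le CNh$ and so $\operatorname{tr}H(w)\le CN$. Subtracting the expansions (A.4) for $w$ and $\mathbf 1$ gives (A.5). ∎

**Lemma A.5.** *For a calibrated norm, $\|P\mathcal L\|\le CNh^2$ and $\langle P^\perp\mathcal L,u_n\rangle\asymp Nh\beta_n$. In particular, $\beta_{n_0}\ge c\bar\beta-Ch$.*

*Proof.* Write $\nabla\log\pi(\theta)=-\hat H(\theta-\hat\theta)+r(\theta)$. The bound (A.3), recentered at $\hat\theta$, and $\sum_n|z_n|\operatorname{tr}H_n\le CN$ give $\mathbb E_{\hat\pi}|r|^2\le CN^2h^4$. The mean of $\nabla\log\pi$ is zero under $\pi$ and equals $\mathbb Er$ under $\hat\pi_h$. Since $\nabla\mathcal L=\nabla\log\pi+\theta$ and $Nh^2\ge1$, we obtain $|\mathbb E_{\hat\pi}\nabla\mathcal L|\le CNh^2$.

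This mean is the slope of $P\mathcal L$ for the Fisher norm. By Stein's identity it is also the slope for the $L^2$ norm with Gaussian weighting. For the $L^2$ norm weighted by $\pi$, the slope is $\operatorname{Cov}(\theta)^{-1}\operatorname{Cov}(\theta,\mathcal L)$. Here $\operatorname{Var}\mathcal L=h^2\|\mathcal L\|^2\le C$, and integration by parts gives
$$\hat H\operatorname{Cov}(\theta,\mathcal L)=\mathbb E\nabla\mathcal L+\operatorname{Cov}(r,\mathcal L)=O(1).$$
Both $\hat H$ and $\operatorname{Cov}(\theta)^{-1}$ have eigenvalues of order $N$, so the slope is $O(1)=O(Nh^2)$.

Next, (A.4) gives
$$\langle P^\perp\mathcal L,\mathcal L_n\rangle=N\langle P^\perp q_{0,\bar H},P^\perp q_{0,H_n}\rangle+o(Nh^2\operatorname{tr}H_n).$$
Up to the same error, we may evaluate the right side with $Z$ Gaussian of covariance $\bar H^{-1}$. The main term is then $Nh^2\operatorname{tr}H_n$ for the Fisher norm and $\frac12Nh^2\operatorname{tr}(\bar H^{-1}H_n)$ for the $L^2$ norm. Dividing by $\sigma_n$ proves the second claim. The last follows because $n_0$ maximizes $\langle P\mathcal L,u_n\rangle+\langle P^\perp\mathcal L,u_n\rangle$. ∎

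**Lemma A.6.** *Suppose $\bar\beta\to0$. Then $\max_m\min_n\|u_m+u_n\|\to0$. Suppose also that the iterates of either algorithm satisfy $\|x_1\|\to0$ and $\sum_{t=1}^{M-2}\gamma_t\to0$. Then the coefficients $p$ of $x_{M-1}$ satisfy $p_{n_0},p_{n_1}\to1/2$, and the matrix*
$$S=\sum_np_n\beta_n\frac{z_nz_n^T}{|z_n|^2}$$
*has $\lambda_1(S)\ge\beta_{n_0}/3$ and $\lambda_2(S)=o(\bar\beta)$.*

*Proof.* By Lemma A.4, every $g_n$ is nonzero and $u_n=q_{g_n,0}/\|q_{g_n,0}\|+o(1)$. Hence $\|u_m+u_n\|\to0$ if and only if $g_m/|g_m|+g_n/|g_n|\to0$.

Given $z_1$, the score $g_1$ is a mean-zero scalar multiple of $z_1$. Unless it vanishes almost surely, it takes both signs with positive probability. The support of $g_1/|g_1|$ is therefore a symmetric compact set. The sample directions lie in this set and become dense in it, which proves the first claim.

Since $\|x_1\|\ge|1-2\gamma_0|$, we have $\gamma_0\to1/2$, and then $\|u_{n_0}+u_{n_1}\|\to0$. The angle between the lines through $z_{n_0}$ and $z_{n_1}$ thus tends to zero. Later steps change the coefficients by at most $2\sum_{t\ge1}\gamma_t=o(1)$ in $\ell^1$ norm. This gives the limits of $p_{n_0},p_{n_1}$ and the bound on $\lambda_1$. It also gives $v^TSv=o(\bar\beta)$ uniformly over unit vectors $v\perp z_{n_0}$, which bounds $\lambda_2$. ∎

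**Proof of Theorem 4.4.** (a) Lemma A.4 gives $\bar\beta\le Ch$. The index $n_1$ maximizes $\langle\ell-u_{n_0},u_n\rangle$ and $\|\ell\|\to0$, so Lemma A.6 implies $\langle u_{n_0},u_{n_1}\rangle\to-1$. Comparing the line search with the midpoint gives $\epsilon_1\to0$, and hence $\|x_1\|\to0$. By (3.1),
$$\sum_{t=1}^{M-2}\gamma_t\le C(\epsilon_1+h\sqrt M)\to0 .$$
Lemma A.6 now applies. Since $H(w)=\sigma S/h$, we obtain $\lambda_2(H(w))=o(N)$.

(b) Here $R_N\to\infty$ and $\bar\beta\asymp\min\{1,hR_N\}$, so $\bar\beta/h\to\infty$. Lemma A.5 gives $b_0\ge c\bar\beta$. Since also $M^{-1/2}/h\to\infty$, (3.2) yields $b_{M-1}\ge c\min\{hR_N,M^{-1/2}\}$. The claim follows from $\operatorname{tr}H(w)=\sigma b_{M-1}/h$.

In both cases Lemma A.3 gives the total variation limit. ∎

**Proof of Corollary 4.5.** The first case is Theorem 4.4 with $h=N^{-1/2}$. In the second, (2.1) gives $\|\mathcal L(w)-\mathcal L\|\le2\sigma/\sqrt M=o(\sqrt N)$, and $N\zeta h=B=o(\sqrt N)$. Apply (A.5) and Lemma A.2. ∎

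**Proof of Theorem 4.6.** Let $s_n$ be the likelihood of the observed label at $\theta_0$. Then $\operatorname{tr}H_n/|g_n|=|z_n|s_n$, so $\bar\beta\le C\zeta\to0$. The intercept ensures $|z_n|\ge1$. If the covariates are bounded, all $\beta_n$ are therefore of order $h$. If they are unbounded, then $R=\infty$ because $\Pr(s_n\ge1/2\mid z_n)\ge1/2$, and so $\bar\beta/h\to\infty$. Using Lemma A.5 in the second case, we always have
$$\beta_{n_0}\ge c\bar\beta,\qquad\bar\beta\ge ch .$$

Let $\Lambda(x)=\langle\ell,x\rangle/\|\ell\|$. A point $x$ of the polytope is nonzero by (A.4). If it has height $b$, Lemma A.5 gives
$$\Lambda(x)\ge cb-Ch\|x\|,\qquad|\Lambda(x)|\le C\bar\beta . \tag{A.6}$$
The cosine $\chi_t=\Lambda(x_t)/\|x_t\|$ is nondecreasing. By Lemma A.6, some midpoint $x=(u_{n_0}+u_n)/2$ has $\|x\|\to0$, and (A.6) gives $\Lambda(x)\ge c\bar\beta$. The first step does at least as well as this midpoint, so $\bar\beta/\chi_t\to0$ uniformly over $t\ge1$. In particular, $\|x_1\|=\Lambda(x_1)/\chi_1\to0$.

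We now project radially onto the hyperplane $\Lambda=\bar\beta$. For $t\ge1$, set
$$\tilde x_t=\frac{\bar\beta x_t}{\Lambda(x_t)},\qquad\tilde e_t=\frac{\bar\beta\ell}{\|\ell\|}-\tilde x_t,\qquad d_{tn}=u_n-\frac{\Lambda(u_n)}{\bar\beta}\tilde x_t .$$
Then $\|\tilde x_t\|=\bar\beta/\chi_t=o(1)$, so $d_{tn}=u_n+o(1)$. The error $\tilde\epsilon_t=\|\tilde e_t\|$ equals $\bar\beta(\chi_t^{-2}-1)^{1/2}=o(1)$.

Maximizing the cosine is the same as minimizing this error. Thus $\tilde x_{t+1}$ is a nearest point to $\bar\beta\ell/\|\ell\|$ in the union of the convex sets
$$\mathcal C_n=\operatorname{cone}(x_t,u_n)\cap\{\Lambda=\bar\beta\}.$$
By (A.6), $\mathcal C_n$ contains $\tilde x_t+\tau d_{tn}$ for all $\tau$ between zero and a positive constant.

We verify the two hypotheses of Lemma A.1. Direct calculation gives
$$\tilde x_{t+1}-\tilde x_t=\frac{\bar\beta\gamma_t}{\Lambda(x_{t+1})}\,d_{t,n_{t+1}} .$$
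This vector has norm at least $c\gamma_t$. The Pythagorean inequality for projection onto $\mathcal C_{n_{t+1}}$ then gives $\gamma_t^2\le C(\tilde\epsilon_t^2-\tilde\epsilon_{t+1}^2)$.

Next, (A.6) gives $b_t/\Lambda(x_t)\le C(1+h/\chi_t)\le C$, so $\operatorname{dist}(\tilde e_t,V)\le C\bar\beta$. Suppose $\tilde\epsilon_t$ exceeds a large constant multiple of $\bar\beta$. Then (A.1) provides $n$ with $\langle\tilde e_t,d_{tn}\rangle\ge c\tilde\epsilon_t$. The step $\tau=c\tilde\epsilon_t/\|d_{tn}\|^2=o(1)$ is feasible and contracts the error by a constant factor.

Lemma A.1 gives $\sum_{t=1}^{M-2}\gamma_t\le C(\tilde\epsilon_1+\bar\beta\sqrt M)\to0$. The matrix $H(\alpha w)$ is a positive multiple of $S$, so Lemmas A.6 and A.3 complete the proof. ∎

For the upper bounds, let $\Phi_n=(g_n,H_n,\|q_{g_n,0}\|)$. Its last coordinate is $|g_n|$ in Theorem 5.1 and $|g_n|_*$ in Theorem 5.2, so the $\Phi_n$ are i.i.d. Let $\mathcal T$ be the linear span of their support. By (A.4),
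$$\big|\sigma_n-\|q_{g_n,0}\|\big|\le Ch\operatorname{tr}H_n . \tag{A.7}$$

**Lemma A.7.** *There is $c_0>0$ such that, for each $\Delta=(\Delta_g,\Delta_H,\Delta_s)\in\mathcal T$ with $|\Delta|\le c_0$, the polytope contains a point*
$$x'=\ell+\frac N\sigma q_{\Delta_g,\Delta_H}+O\big(\zeta h+(|\Delta_s|+h)(|\Delta_g|+h)\big).$$

*Proof.* The matrix $\Gamma=\frac1N\sum_n\Phi_n\Phi_n^T/(1+|\Phi_n|)$ converges to a matrix that is invertible on $\mathcal T$. Set
$$w_n'=1+\frac{\Phi_n^T\Gamma^{-1}\Delta}{1+|\Phi_n|}.$$
Then $\frac1N\sum_n(w_n'-1)\Phi_n=\Delta$, and $w_n'\in[1/2,3/2]$ if $c_0$ is small. By (A.4),
$$\mathcal L(w')/\sigma=\ell+\tfrac N\sigma q_{\Delta_g,\Delta_H}+O(\zeta h),$$
which has norm $O(|\Delta_g|+h)$. By (A.7), $\sum_nw_n'\sigma_n/\sigma=1+O(|\Delta_s|+h)$, and this ratio is at least $1/2$. Take $x'=\mathcal L(w')/\sum_nw_n'\sigma_n$. ∎

**Proof of Theorem 5.1.** By (2.1), $\epsilon_t\le h$ for $t\ge4h^{-2}$. Suppose that $C_1\zeta h\le\epsilon_t\le h$, where $C_1\ge1$ is chosen below. Let $w$ be the current weights and $\Delta=\frac1N\sum_n(1-w_n)\Phi_n\in\mathcal T$. Lemma A.4, (A.7) and $\sum_nw_n\sigma_n=\sigma$ give
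$$e_t=\tfrac N\sigma q_{\Delta_g,\Delta_H}+O(\zeta h),\qquad|\Delta_g|+h|\Delta_H|\le C\epsilon_t,\qquad|\Delta_s|\le Ch .$$
Since $\epsilon_t\ge h^2$, we have $|\Delta|\le C\epsilon_t/h$.

Apply Lemma A.7 to $\eta\Delta$, where $\eta=c_1h/\epsilon_t\ge c_1$ and $c_1$ is a small constant. It yields a point $x'=\ell+\eta e_t+O(\eta\zeta h)$ of the polytope, with constants independent of $C_1$. For large $C_1$,
$$G_t\ge\langle e_t,x'-\ell\rangle\ge\eta\epsilon_t(\epsilon_t-C\zeta h)\ge c_1h\epsilon_t/2 .$$
By (2.1), $\epsilon_{t+1}^2\le(1-ch^2)\epsilon_t^2$. After $Ch^{-2}\log N$ iterations the error is therefore at most $C_1\zeta h=o(N^{-1/2})$. Apply (A.5) and Lemma A.2. ∎

**Proof of Theorem 5.2.** Differences of the features of $q_{a,A}$ recover $hA$, and the features at $\hat\theta$ then recover $a$. Since $|\hat\theta-\theta_0|\le Ch$, the norm has width $h$. By dimension counting, every element of the Hilbert space equals some $q_{a,A}$. The independence condition says that $\mathcal T$ is the whole space.

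For $e_t\ne0$ and a small constant $c_1$, write $c_1he_t/\epsilon_t=\frac N\sigma q_{\Delta_g,\Delta_H}$ and set $\Delta_s=0$. Then $|\Delta_g|\le Cc_1h$ and $|\Delta_H|\le Cc_1$. Lemma A.7 gives $x'=\ell+c_1he_t/\epsilon_t+O(\zeta h)$, so $G_t\ge c_1h\epsilon_t/2$ at every iteration. By (2.1), the output has error at most $1/N$.

Hence $\|\mathcal L(w)-\mathcal L\|\le C$, and (A.5) gives $H(w)-H(\mathbf 1)=o(N)$. The gradients of $\mathcal L(w)$ and $\mathcal L$ at $\hat\theta$ are among the features, so they differ by $O(1)$. Evaluating (A.3) at $\hat\theta$ gives
$$g(w)-g(\mathbf 1)=\big(H(w)-H(\mathbf 1)\big)(\hat\theta-\theta_0)+O(B)=o(\sqrt N).$$
Lemma A.2 completes the proof. ∎

To check the independence condition for logistic regression with $z=(x,1)$, suppose $a^Tg_1+\operatorname{tr}(AH_1)+b|g_1|_*=0$ almost surely. Let $s=(1+e^{-z^T\theta_0})^{-1}$. The two labels give
$$a^Tz+s\,z^TAz+b|z|_*=0,\qquad-a^Tz+(1-s)z^TAz+b|z|_*=0 .$$
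Their sum is $z^TAz+2b|z|_*=0$. If $x$ has a density, this identity extends to all $x$ by analyticity. Since $|(x,1)|_*$ is not a polynomial, $b=0$. Then $A=0$ and $a=0$.

## Appendix B. Derivation of the Gaussian limit

**Geometry.** Let $\mu_\pi$ be the posterior mean. The Fisher norm identifies $\mathcal L_n$ isometrically with $\big(y_n-\mu_\pi,\sqrt{D/(N+1)}\big)\in\mathbb R^{D+1}$. In this appendix, define $\beta_n$ and $h$ by writing $u_n=(a_n,\beta_n)$ and $\ell=(\ell',h)$. Then
$$\sigma/N\to m_D,\qquad Nh^2\to D/m_D^2,\qquad\ell'=(\mu_\pi-\mu_0)/\sigma=O(h^2),\qquad\beta_n/h=\sigma/(N\sigma_n).$$
The ratio $\rho_t=b_t/h$ equals $\frac1N\sum_nw_n$ at iteration $t$.

The Gaussian distribution has full support, so the sample eventually contains distant points in every cone. Hence there is a sequence $\delta_N\to0$ such that, with probability tending to one, every unit vector $v\in\mathbb R^D$ admits an $n$ with
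$$v^Ta_n\ge1-\delta_N,\qquad\beta_n\le\delta_Nh . \tag{B.1}$$
In particular, the polytope is $(2,h)$-flat.

The first index maximizes $h\beta_n+O(h^2)$ and $\min_n\sigma_n\to0$, so $\rho_0\to\infty$. Let $t_0=\lceil\sqrt N\rceil$. By (3.2), $\rho_t\to\infty$ uniformly over $t\le2t_0+1$. By (2.1), $\epsilon_t$ and $\|x_t\|$ are $o(1)$ for $t\ge t_0$, and so is $\gamma_t\le2\epsilon_t$.

**One step.** Consider $t\ge t_0$ with $b_t>h$, and drop the time index. Write $x=(a,b)$ and $e=(k,-d)$, where $d=b-h>0$, and put $s=db$. Let $(a',\beta')$ be the selected vertex, and mark updated quantities with $+$. Comparison with the vertex in (B.1) gives
$$0\le(|k|-k^Ta')+d\beta'\le\delta_N(|k|+s), \tag{B.2}$$
where both summands are nonnegative. Exact line search then gives
$$\gamma=\frac{k^T(a'-a)-d(\beta'-b)}{1+o(1)}=(1+o(1))(|k|+s).$$
Since $k^+=k-\gamma(a'-a)$ and $|a'|^2=1-\beta'^2$, expanding the square yields
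$$|k^+|^2=s^2-\gamma^2\beta'^2+o\big((|k|+s)^2\big). \tag{B.3}$$

**The ratio $|k|/s$ converges to one.** Write $r=|k|/s$. For $t_0\le t\le2t_0$ we have $d=(1+o(1))b$ before and after the step, and $b^+\ge(1-\gamma)b$. Hence $s^+\ge(1-o(1))s$, and (B.3) gives $r^+\le3/2+r/10$. Since $r\le2/h^2$ at time $t_0$, we have $r\le2$ at time $2t_0$.

Now suppose $d>0$ and $r\le2$. Then (B.2) gives $\beta'=o(b)$, and $\gamma=O(db)$. Thus
$$d^+-d=b^+-b=-(1+o(1))\gamma b,$$
which is both $o(d)$ and $o(b)$. So $d^+>0$ and $s^+=(1+o(1))s$, and (B.3) gives $r^+=1+o(1)$. By induction, $r=1+o(1)$ and $\gamma=(2+o(1))s$ uniformly over $t>2t_0$. For these times,
$$\rho_{t+1}-\rho_t=-(2+o(1))\,h^2\rho_t^2(\rho_t-1).$$

**Integration.** The function $F(\rho)=\log\frac{\rho}{\rho-1}-\frac1\rho$ decreases from $\infty$ to $0$ on $(1,\infty)$, with $F'(\rho)=-1/(\rho^2(\rho-1))$. Both $\rho_t$ and $\rho_t-1$ change by a factor $1+o(1)$ per step, so the mean value theorem gives
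$$F(\rho_{t+1})-F(\rho_t)=(2+o(1))h^2 .$$
Since $F(\rho_{2t_0+1})\to0$, summing gives $F(\rho_{M-1})\to2D\tau/m_D^2$. Hence $\rho_{M-1}\to\rho$.

Finally, let $W=\sum_nw_n$. The coreset posterior is Gaussian with covariance $I/(1+W)$ and mean $\mu_\pi-\sigma k/(1+W)$, where $|k|\le2s=O(1/N)$. Therefore
$$\mathrm{KL}(\pi\,\|\,\pi_w)=\frac D2\Big(\frac{1+W}{1+N}-1-\log\frac{1+W}{1+N}\Big)+O(1/N),$$
which proves Theorem 6.1. ∎

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4, 384–414.

Campbell, T. (2024). General bounds on the quality of Bayesian coresets. *NeurIPS*. arXiv:2405.11780.

Campbell, T. and Beronov, B. (2019). Sparse variational inference: Bayesian coresets from scratch. *NeurIPS*. arXiv:1906.03329.

Campbell, T. and Broderick, T. (2018). Bayesian coreset construction via greedy iterative geodesic ascent. *ICML*. arXiv:1802.01737.

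Campbell, T. and Broderick, T. (2019). Automated scalable Bayesian inference via Hilbert coresets. *Journal of Machine Learning Research* 20. arXiv:1710.05053.

Canon, M. and Cullum, C. (1968). A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. *SIAM Journal on Control* 6, 509–516.

Guélat, J. and Marcotte, P. (1986). Some comments on Wolfe's "away step". *Mathematical Programming* 35, 110–119.

Huggins, J., Campbell, T. and Broderick, T. (2016). Coresets for scalable Bayesian logistic regression. *NeurIPS*. arXiv:1605.06423.

Huggins, J., Kasprzak, M., Campbell, T. and Broderick, T. (2018). Practical bounds on the error of Bayesian posterior approximations: A nonasymptotic approach. arXiv:1809.09505.

Naik, C., Rousseau, J. and Campbell, T. (2022). Fast Bayesian coresets via subsampling and quasi-Newton refinement. *NeurIPS*. arXiv:2203.09675.
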